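# How Many Hidden States Does a Deep Boltzmann Machine Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piatkowski showed that a Deep Boltzmann Machine with $n$ visible units and two hidden layers of width $n$ approximates every Markov random field on a given graph, provided that each hidden unit has $q\ge K$ states, where $K$ is the size of the largest clique table in the junction tree. We show that $q\ge\sqrt{2K}$ suffices and that the square root is optimal. We then determine the trade-off between depth and hidden state space up to constant factors. For $r$-state visible units with $r$ fixed, tree-width $k-1$, $K=r^k$ and $n\ge 2k$, the smallest $q$ that works for all graphs with $L\ge2$ hidden layers is $\Theta(1+\sqrt{K/k}/L)$ if $L\le n/k$, and $\Theta(1+\sqrt{K/(nL)})$ if $L\ge n/k$. In the first regime, the lower bound is stronger than parameter counting. As a consequence, a machine with two hidden layers can need $\Theta(n/k)$ times as many weights as a deeper one.

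**Keywords:** Deep Boltzmann Machine · Universal Approximation · Junction Tree · Lower Bounds

## 1 Introduction

Latent variables allow a probabilistic model with pairwise interactions to express dependencies of high order. In a categorical Deep Boltzmann Machine (DBM), three resources contribute to this ability: the number $L$ of hidden layers, their width $w$, and the number $q$ of states per hidden unit. An arbitrary target distribution requires exponentially many weights. A target with conditional independence structure requires far fewer, and we ask how much of each resource it needs.

Piatkowski [7] gave an answer by embedding the junction tree of the target into a DBM. Two hidden layers are then enough, but a single hidden unit must be able to enumerate a whole clique table. This leaves open whether such large units are necessary, and whether further layers are of any use.

We settle both questions in the worst case over graphs. Our contributions are the following:

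- We reduce the hidden state space in the universal approximation theorem of [7] from $K$ to $\lfloor\sqrt{2K}\rfloor$, with the same depth and width, for all graphs and all visible state spaces (Theorem 2).
- We give a construction for every depth $L\ge2$ (Theorem 3) and a lower bound (Theorem 4). Under mild conditions on $w$ and $q$, they place the threshold for the product $wq$ within absolute constant factors of
$$\Phi=\sqrt{\frac{(n-k+1)\,K}{L}\left(1+\frac{n}{kL}\right)}\;. \tag{1}$$
- We show that the number of weights has to exceed the dimension of the target model by a factor of order $1+n/(kL)$. For large clique tables, depth of order $n/k$ is necessary and sufficient to remove this overhead (Corollary 2).

## 2 Notation and Background

We first fix the models and recall the results that we improve. The Kullback-Leibler divergence is denoted by $\mathrm{KL}$, the indicator of a set $Y$ by $\mathbb 1_Y$, and the symmetric difference of sets by $\triangle$.

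### 2.1 Graphical Models

Let $G$ be a graph on $V=\{1,\dots,n\}$ with $n\ge2$. Vertex $v$ has the state space $\mathcal X_v=\{0,\dots,|\mathcal X_v|-1\}$ of size at least two. We put $\mathcal X_S=\prod_{v\in S}\mathcal X_v$ and $\mathcal X=\mathcal X_V$. Let $\mathcal T_G$ be the vector space of all functions $f(\boldsymbol x)=\sum_C f_C(\boldsymbol x_C)$, where $C$ ranges over the maximal cliques of $G$. The Markov random fields on $G$ are the probability mass functions (pmfs) $\mathbb P_f\propto\exp(f)$ with $f\in\mathcal T_G$.

Adding edges can only enlarge $\mathcal T_G$. As in [7], we therefore replace $G$ by any chordal completion. Let $C_{\max}$ be a clique with the largest state space, and put
$$K=|\mathcal X_{C_{\max}}|,\qquad r=\max_v|\mathcal X_v|,\qquad k=\log_r K,\qquad m=n-k+1 .$$
Then $1\le k\le|C_{\max}|$. If all vertices have $r$ states, $k$ is the tree-width plus one. These conventions define $\Phi$ for arbitrary state spaces.

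The maximal cliques of a chordal graph can be arranged in a *junction tree*, in which the cliques containing any given vertex form a subtree [12]. We root this tree at $C_{\max}$. For a clique $C$ with parent $P$, the set $C\setminus P$ is non-empty and meets no proper ancestor of $C$. These sets partition $V\setminus C_{\max}$. Hence the number $M$ of maximal cliques satisfies
$$M-1\le\sum_{C\ne C_{\max}}|C\setminus P|\le n-k . \tag{2}$$
For each $C$ we fix a vertex $v_C\in C\setminus P$, taking any vertex of $C_{\max}$ for the root. The vertices $v_C$ are distinct.

### 2.2 Deep Boltzmann Machines

In a DBM [10], layer $0$ consists of the visible units $V$. Each of the layers $1,\dots,L$ consists of $w$ hidden units with $q\ge2$ states. For a joint state $\boldsymbol z=(\boldsymbol x,\boldsymbol h)$, let
$$E_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol h)=\sum_{\{i,j\}}\boldsymbol\theta_{ij}(z_i,z_j),\qquad \mathbb P_{\boldsymbol\theta}(\boldsymbol x)\propto\sum_{\boldsymbol h}\exp E_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol h),$$
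where $\{i,j\}$ ranges over all pairs of units in consecutive layers. We call $E_{\boldsymbol\theta}$ an *energy*. Energies form a vector space, which contains the constants and all functions of a single unit. The set of all $\mathbb P_{\boldsymbol\theta}$ is denoted by $\mathcal M_{L,w,q}$.

**Definition 1 (Universal Approximation for a Graph).** *$\mathcal M_{L,w,q}$ is universal for $G$ if $\inf_{\boldsymbol\theta}\mathrm{KL}[\mathbb P_f\|\mathbb P_{\boldsymbol\theta}]=0$ for every $f\in\mathcal T_G$.*

By Pinsker's inequality and continuity, this holds if and only if every $\mathbb P_f$ lies in the closure of $\mathcal M_{L,w,q}$. Limits of Markov random fields, which may have zeros, are then approximated as well. Universality is preserved when $q$ grows, since additional states can be suppressed by large negative weights.

Our starting point is the following result.

**Theorem 1 (Two Layers with $K$ States Suffice [7, Theorem 3]).** *If $L\ge2$ and $q\ge K$, then $\mathcal M_{L,n,q}$ is universal for $G$.*

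The proof turns each clique into one hidden unit. An edge between two such units offers $K^2$ weights, although a clique table has only $K$ entries. This suggests storing the tables on the edges, with about $\sqrt K$ states at either end.

For a single clique, that idea is known from pseudo-Boolean optimization. Anthony, Boros, Crama and Gruber [1] showed that $\Theta(2^{n/2})$ auxiliary bits are necessary and sufficient to write every function of $n$ bits as a partial minimum of a quadratic polynomial. This is the closest earlier work to ours. For a junction tree with binary variables and about $n$ cliques, their construction applied to each clique uses $O(n\sqrt K)$ auxiliary bits, whereas their dimension argument shows only that $\Omega(\sqrt{nK})$ are needed. Depth plays no role there. We will see that neither quantity is the right number of hidden states for a two-layer DBM.

The other known bounds concern different regimes. Montúfar [4] proved universality of narrow DBMs of exponential depth, and Montúfar and Morton [5] treated one layer of categorical hidden units. Both results address unstructured targets. Younes [13] and Montúfar and Rauh [6] represented structured targets with one binary hidden layer, in which each unit accounts for at most $n$ interactions. Reinhart and De les Coves [9] recently showed that two hidden layers already simulate everything that can be simulated with polynomial resources. Their notion does not distinguish the polynomial factors studied here.

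## 3 Split Clique Layouts

We write each clique table as a matrix and store its row index and its column index in consecutive layers. Cliques with a large overlap share their column index. In a deep network, the rows of one matrix may be distributed over many layers.

A *box* is a non-empty set $Y=\prod_vY_v$ with $Y_v\subseteq\mathcal X_v$. A *register* is a partition $\Pi$ of $\mathcal X$ into boxes. It *reads* $v$ if $Y_v\ne\mathcal X_v$ for some $Y\in\Pi$, and it *fixes* $v$ if $|Y_v|=1$ for all $Y\in\Pi$. We write $\Pi_S$ for the partition by the value of $\boldsymbol x_S$, and $\Pi\wedge\Pi'$ for the common refinement of two registers.

To *store* a register on a set of units, we give each box its own state at one of these units. There are two modes:

- *Compact:* a single unit holds all boxes, so there are at most $q$ of them.
- *Spread:* the units may lie in different layers. Each holds at most $q-1$ boxes and has one further *idle* state.

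A *layout* stores registers on disjoint sets of hidden units. The same register may be stored several times. Hidden units that are not mentioned store $\Pi_\emptyset$ compactly, and the visible unit $v$ counts as storing $\Pi_{\{v\}}$ compactly.

A layout is *valid* if, whenever the register of a hidden unit reads $v$, the layer below that unit contains a compact register that fixes $v$. It *serves* a clique $C$ if there are registers $\Pi,\Pi'$ such that $\Pi\wedge\Pi'$ fixes every vertex of $C$, and any two boxes $Y\in\Pi$, $Y'\in\Pi'$ are stored in some pair of consecutive layers.

The next lemma reduces universality to a packing problem. Like the proof in [7], it suppresses inconsistent states by large penalties.

**Lemma 1 (Layouts).** *If a valid layout serves every maximal clique of $G$, then $\mathcal M_{L,w,q}$ is universal for $G$.*

*Proof.* Let $\eta(\boldsymbol x)$ be the hidden state in which every unit that holds a box containing $\boldsymbol x$ is in the state of that box, and all other units are idle. We first construct an energy that singles out $\eta(\boldsymbol x)$.

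For each hidden unit $i$ and each $v$ read by its register, choose a *source* in the layer below, that is, a unit whose compact register fixes $v$. A source that is in the state of a box reports the value of $x_v$ on that box. In any other state it reports nothing. If $i$ is in the state of a box $Y$, let $\delta_i$ count the vertices $v$ whose source does not report a value in $Y_v$. Define
$$A_i=\begin{cases}-\delta_i&\text{in a box state,}\\-1&\text{otherwise,}\end{cases}\qquad\quad A_i'=\begin{cases}1-2\delta_i&\text{in a box state,}\\0&\text{in the idle state,}\\-1&\text{otherwise,}\end{cases}$$
for compact and spread units, respectively. Both are energies, because each of their terms involves $i$ and at most one unit of the layer below. Let $A=\sum_iA_i$ and $A'=\sum_iA_i'$, and let $J$ be the number of spread registers, counting copies.

If all sources of $i$ report the true values, then $\delta_i=0$ if and only if $\boldsymbol x\in Y$. By induction over the layers, $A=0$ if all compact units agree with $\eta(\boldsymbol x)$, and $A\le-1$ otherwise.

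When $A=0$, all sources report the true values, so each $A_i'$ has its unique maximum at $\eta_i(\boldsymbol x)$. This maximum is $1$ for exactly one unit of each spread register and $0$ for the others. Moreover, $A'\le wL$ holds in every state. Hence the integer-valued energy
$$E^0=(wL+1)A+A'-J$$
equals $0$ if $\boldsymbol h=\eta(\boldsymbol x)$, and is at most $-1$ otherwise.

Now let $f=\sum_Cf_C\in\mathcal T_G$. If $\Pi,\Pi'$ serve $C$, then $f_C$ is a linear combination of the functions $\mathbb 1_Y\mathbb 1_{Y'}$ with $Y\in\Pi$ and $Y'\in\Pi'$. Use each coefficient as the weight between states that store $Y$ and $Y'$ in consecutive layers. Summing over $C$ gives an energy $E^1$ with $E^1(\boldsymbol x,\eta(\boldsymbol x))=f(\boldsymbol x)$. For every $\boldsymbol x$,
$$\lim_{\omega\to\infty}\sum_{\boldsymbol h}\exp\big(\omega E^0(\boldsymbol x,\boldsymbol h)+E^1(\boldsymbol x,\boldsymbol h)\big)=\exp f(\boldsymbol x).$$
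Thus $\mathbb P_f$ lies in the closure of $\mathcal M_{L,w,q}$. □

To balance rows against columns, we may have to split one variable between them.

**Lemma 2 (Splitting).** *Let $S\subseteq V$ and let $b\ge1$ be real. There are registers $\Pi,\Pi'$ that read only vertices of $S$ and satisfy*
$$\Pi\wedge\Pi'=\Pi_S,\qquad|\Pi|\le b,\qquad|\Pi'|\le\max\{1,\,2|\mathcal X_S|/b\}.$$
*Given any one vertex $v\in S$ with $|\mathcal X_v|\le b$, we can require that $\Pi$ fixes $v$.*

*Proof.* If $|\mathcal X_S|\le b$, take $\Pi_S$ and $\Pi_\emptyset$. Otherwise order $S$, starting with $v$ if it is given. Let $S_1$ be the longest prefix with $p:=|\mathcal X_{S_1}|\le b$, let $u$ be the next vertex, and let $S_2$ be the rest. Put $\rho=|\mathcal X_u|$ and $d=\lfloor b/p\rfloor$, so that $1\le d\le\rho-1$.

Let $\Pi$ be the partition by $(\boldsymbol x_{S_1},\,x_u\bmod d)$, and let $\Pi'$ be the partition by $(\lfloor x_u/d\rfloor,\,\boldsymbol x_{S_2})$. Then $|\Pi|=pd\le b$. Since $(d-1)(\rho-d-1)\ge0$, we have
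$$\Big\lceil\frac\rho d\Big\rceil\le\frac{\rho+d-1}{d}\le\frac{2\rho}{d+1}<\frac{2\rho p}{b}.$$
Multiplying by $|\mathcal X_{S_2}|$ gives the bound on $|\Pi'|$. □

Next we find cliques that can share a column register. Sharing a common part among several terms is a familiar device in quadratization [2]. Here, the junction tree guarantees that large common parts exist. Algorithm 1 finds them, measuring sets by $\mu(S)=\log_r|\mathcal X_S|$. This measure is additive, and each vertex has measure at most one.

> **Algorithm 1: Grouping the Cliques**
>
> **Require:** Junction tree rooted at $C_{\max}$
>
> 1. Set $\bar C\leftarrow C$ for all maximal cliques $C$.
> 2. Visit the non-root cliques top-down. For $C$ with parent $P$, add vertices of $\bar P\setminus\bar C$ to $\bar C$, one at a time, as long as $\mu(\bar C)\le k-1$.
> 3. List the cliques along a depth-first walk that crosses every tree edge twice. A step from $C$ to $C'$ has length $\mu(\bar C\triangle\bar C')$.
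> 4. From left to right, cut the list into maximal pieces whose internal steps have total length at most $k/4$.
> 5. The *core* of a piece is the intersection of all sets $\bar C$ it visits. Its *group* consists of the cliques first visited in that piece.
> 6. **return** the non-empty groups and their cores.

**Lemma 3 (Groups).** *Algorithm 1 returns $g\le\min\{M,24n/k\}$ groups. Every member $C$ of a group with core $B$ satisfies*
$$B\cup C\subseteq\bar C,\qquad|\mathcal X_{\bar C}|\le K,\qquad|\mathcal X_{\bar C\setminus B}|\le K^{1/4}.$$
*At most one member of the group has $v_C\in B$.*

*Proof.* By induction from the root, $k-1<\mu(\bar C)\le k$ for all $C$. Indeed, line 2 stops at the latest when all of $\bar P$ has been added, and one addition increases $\mu$ by at most one.

We have $\bar C\setminus\bar P\subseteq C\setminus P$, and
$$\mu(\bar P\setminus\bar C)=\mu(\bar P)-\mu(\bar C)+\mu(\bar C\setminus\bar P)\le1+|C\setminus P|.$$
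A step between $C$ and $P$ therefore has length at most $3|C\setminus P|$. By (2), the walk has length at most $6(n-k)$. Every piece except the last, together with the step that leaves it, is longer than $k/4$. Hence $g\le1+24(n-k)/k\le24n/k$. Clearly $g\le M$.

Each vertex of $\bar C\setminus B$ enters or leaves at some internal step of the piece, so $\mu(\bar C\setminus B)\le k/4$.

Finally, a piece visits a subtree. For every visited clique $C$ except the topmost one, it also visits the parent $P$. The set $\bar P$ is contained in the union of the proper ancestors of $C$. Thus $v_C\notin\bar P$, and so $v_C\notin B$. □

We can now improve Theorem 1 without changing the depth or the width.

**Theorem 2 (DBMs are Universal Approximators with Square-Root Dependence on $K$).** *Let $L\ge2$ and $w\ge n$. Then $\mathcal M_{L,w,q}$ is universal for $G$ whenever*
$$q\ge\min\big\{\lfloor\sqrt{2K}\rfloor,\ 20\sqrt{K/k}\big\}.$$

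*Proof.* We use $n$ units in each of the layers 1 and 2, labelled by $V$. By Lemma 1, it suffices to give a valid layout that serves all maximal cliques.

*First bound.* Let $b=\sqrt{2K}$ and $q\ge\lfloor b\rfloor$. Call $v$ *heavy* if $|\mathcal X_v|>b$, and *light* otherwise. A clique has at most one heavy vertex. All registers in this layout are compact.

(I) If $C$ has a heavy vertex $u$, store $\Pi_{C\setminus\{u\}}$ on unit $v_C$ of layer 1. It has at most $K/b\le b$ boxes, and it serves $C$ together with the visible unit $u$.

(II) Otherwise, apply Lemma 2 with $S=C$ and $v=v_C$. Both registers have at most $b$ boxes. Store $\Pi$ on unit $v_C$ of layer 1 and $\Pi'$ on unit $v_C$ of layer 2. They serve $C$.

For each light $v$ that is not of the form $v_C$, store $\Pi_{\{v\}}$ on unit $v$ of layer 1. Now unit $v$ of layer 1 fixes $v$ for every light $v$. Layer 2 reads only light vertices, so the layout is valid.

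*Second bound.* Let $q\ge20\sqrt{K/k}$. If $k\le200$, the first bound applies. Assume $k>200$. Then $k\le r^{k/2-2}$, and hence $rK^{1/4}\le\sqrt{K/k}\le q$. Put $c=\lfloor k/24\rfloor$ and $b=c(q-1)\ge kq/96$.

Consider a group from Lemma 3. Obtain $B'$ from its core $B$ by deleting the vertices $v_C$ of its members, which removes at most one vertex. Apply Lemma 2 to $B'$ and $b$, and spread $\Pi$ over $c$ units of layer 2. All groups together use $gc\le n$ such units.

For a member $C$, the register $\Pi'\wedge\Pi_{\bar C\setminus B'}$ fixes $v_C$. Its number of boxes is at most
$$\max\{rK^{1/4},\,2K/b\}\le\max\{q,\,192K/(kq)\}=q .$$
Store it compactly on unit $v_C$ of layer 1. Together with $\Pi$, it serves $C$. Each remaining unit $v$ of layer 1 stores $\Pi_{\{v\}}$ compactly, which is possible because $r\le q$. Every vertex is now fixed in layer 1, so the layout is valid. □

### 3.1 Trading States for Depth

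With more layers, different groups can use different pairs of layers, and a single group can be distributed over several pairs.

**Theorem 3 (Universal Approximation at Every Depth).** *Let $L\ge2$. Assume that either $w\ge n$ and $q\ge r^2$, or $w\ge2n$ and $q\ge r$. If*
$$wq\ge1500\,\Phi,$$
*then $\mathcal M_{L,w,q}$ is universal for $G$.*

*Proof.* Since $n\ge m$ and $k\le\log_2K\le2\sqrt K$, Eq. (1) gives
$$\Phi\ge\frac mL\sqrt{K/k}\ge\frac{mK^{1/4}}{\sqrt2\,L}. \tag{3}$$
Put $U=\lfloor L/2\rfloor\lfloor w/2\rfloor\ge wL/9$, and recall from (2) that $M\le m$. If $U<8M$, then $wL<72m$, and (3) yields $q\ge(1500/72)\sqrt{K/k}$. In this case Theorem 2 applies. From now on, assume $U\ge8M$.

*Copies of the input.* In every hidden layer, reserve $\lceil w/2\rceil$ units for compact registers $\Pi_S$ whose sets $S$ cover $V$. We can take $|S|\le2$ under the first assumption and $|S|\le1$ under the second. The layout is then valid, whatever we store on the other $\lfloor w/2\rfloor$ units of each layer. We call those units *free*.

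*Rows and columns.* Take the $g$ groups of Lemma 3, and put
$$s=q-1\ge\frac{750\,\Phi}{w},\qquad c=\min\Big\{\Big\lfloor\frac w2\Big\rfloor,\Big\lfloor\frac U{8g}\Big\rfloor\Big\}.$$
We have $c\ge1$ because $U\ge8M\ge8g$. Furthermore,
$$\frac1c\le\max\Big\{\frac3w,\frac{16g}U\Big\}\le\frac{3456}{w}\Big(1+\frac n{kL}\Big). \tag{4}$$

For a group with core $B$, apply Lemma 2 with $S=B$ and $b=cs$. Call $\Pi$ the *column register* of the group. It can be spread over $c$ units. The *row register* of a member $C$ is $\Pi'\wedge\Pi_{\bar C\setminus B}$. It has at most $\max\{K^{1/4},2K/(cs)\}$ boxes, and its common refinement with $\Pi$ is $\Pi_{\bar C}$.

Spread each row register over as few units as possible. The total number $R$ of these *row units* satisfies
$$R\le M+\frac{MK^{1/4}}s+\frac{2MK}{cs^2}.$$
Each of the three terms is at most $U/8$. For the first, this is our assumption. For the other two, (3) and (4) give
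$$\frac{MK^{1/4}}{sU}\le\frac{9\sqrt2\,\Phi}{ws}<\frac18,\qquad\frac{2MK}{cs^2U}\le\frac{18\cdot3456\,\Phi^2}{w^2s^2}\le\frac{62208}{750^2}<\frac18 .$$

*Packing.* Divide the row units of each group into as few chunks of at most $c$ units as possible. Since $gc\le U/8$ and $R\le3U/8$, the number of chunks is at most
$$g+R/c\le U/(2c).$$
A *tile* consists of $c$ free units in a layer $2j-1$ and $c$ free units in layer $2j$. As $c\le\lfloor w/2\rfloor$, the number of disjoint tiles available is
$$\lfloor L/2\rfloor\,\big\lfloor\lfloor w/2\rfloor/c\big\rfloor\ge U/(2c).$$

Give each chunk its own tile. Place the chunk in the lower layer of the tile, and a full copy of its group's column register in the upper layer. Every box of a row register now lies directly below a copy of every box of the matching column register. Thus all maximal cliques are served, and Lemma 1 completes the proof. □

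### 3.2 Optimality

When several tiles share a pair of layers, the edges between different tiles carry no table entries. This waste causes the factor $1+n/(kL)$ in (1). Parameter counting cannot detect it, so we need another argument to show that it is unavoidable.

The first step removes the randomness of the hidden units. For any map $\eta$ from $\mathcal X$ to joint hidden states, let $\mathcal F_\eta$ be the vector space of all functions $\boldsymbol x\mapsto E_{\boldsymbol\theta}(\boldsymbol x,\eta(\boldsymbol x))$. The following lemma combines the tropical limit of a Boltzmann machine [3] with the finite-union-of-subspaces argument of [1].

**Lemma 4 (One Encoding Serves All Targets).** *If $\mathcal M_{L,w,q}$ is universal for $G$, then $\mathcal T_G\subseteq\mathcal F_\eta$ for some $\eta$.*

*Proof.* Let $f\in\mathcal T_G$ and $\lambda>0$. The pmf $\mathbb P_{\lambda f}$ is strictly positive and lies in the closure of $\mathcal M_{L,w,q}$. After shifting the energy by a constant, we thus find $\boldsymbol\theta$ with
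$$\Big|\log\sum_{\boldsymbol h}\exp E_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol h)-\lambda f(\boldsymbol x)\Big|\le1\quad\text{for all }\boldsymbol x .$$
Let $\eta(\boldsymbol x)$ maximize $E_{\boldsymbol\theta}(\boldsymbol x,\cdot)$. The sum has $q^{wL}$ terms, so
$$\big|E_{\boldsymbol\theta/\lambda}(\boldsymbol x,\eta(\boldsymbol x))-f(\boldsymbol x)\big|\le(1+wL\log q)/\lambda .$$

There are finitely many maps $\eta$, so $\bigcup_\eta\mathcal F_\eta$ is closed. Letting $\lambda\to\infty$ shows that this union contains $f$. It therefore contains $\mathcal T_G$. A real vector space is not a finite union of proper subspaces, which proves the claim. □

Comparing the dimensions of $\mathcal T_G$ and $\mathcal F_\eta$ gives the parameter count. We obtain more by comparing their powers. For a space $\mathcal F$ of functions, let $\mathcal F^t$ be the span of all pointwise products of $t$ elements of $\mathcal F$. The idea of measuring such spans comes from arithmetic circuit lower bounds, where it is due to Shoup and Smolensky [11]; see also Raz [8].

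For integers $1\le k\le n$, let $G_{n,k}$ be the *band graph*, in which distinct vertices $u,v$ are adjacent if $|u-v|<k$. Give every vertex $r$ states. The graph is chordal, $K=r^k$, and its Markov random fields are the positive inhomogeneous Markov chains of order $k-1$.

**Theorem 4 (A Lower Bound Beyond Parameter Counting).** *Let $L\ge1$ and $w\ge n$, and suppose that $\mathcal M_{L,w,q}$ is universal for $G_{n,k}$. Let $N_1=\lceil L/2\rceil wq$ and $N_0=nr+\lfloor L/2\rfloor wq$ be the total numbers of unit states in the odd and the even layers. Then*
$$N_0N_1\ge\frac{nmK}{60\,k}. \tag{5}$$
*If moreover $L\ge2$ and $q\ge r$, then $wq\ge\Phi/6$.*

*Proof.* Write $\mathcal T=\mathcal T_{G_{n,k}}$ and take $\eta$ from Lemma 4. Let $t\ge1$ be an integer with $kt\le n$. We have $\mathcal T^t\subseteq\mathcal F_\eta^t$.

*The space $\mathcal F_\eta^t$ is small.* Each pair of a unit and one of its states defines an indicator function on $\mathcal X$, which tells whether the unit has that state in $(\boldsymbol x,\eta(\boldsymbol x))$. The space $\mathcal F_\eta$ is spanned by products of one indicator from an even layer and one from an odd layer. Indicators are idempotent, and $t\le n\le\min\{N_0,N_1\}$. Hence
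$$\dim\mathcal F_\eta^t\le\sum_{i\le t}\binom{N_0}i\sum_{j\le t}\binom{N_1}j\le\Big(\frac{e^2N_0N_1}{t^2}\Big)^t. \tag{6}$$

*The space $\mathcal T^t$ is large.* The functions
$$\chi_{\boldsymbol y}(\boldsymbol x)=\prod_{v:\,y_v\ne0}\mathbb 1_{\{x_v=y_v\}},\qquad\boldsymbol y\in\mathcal X,$$
form a tensor product basis of $\mathbb R^{\mathcal X}$. Call a word of length $k$ a *block* if its first symbol is non-zero. There are $(r-1)r^{k-1}\ge K/2$ blocks.

Consider the words $\boldsymbol y$ obtained by concatenating $t$ blocks and $n-kt$ single zeros in any order. Each of them arises only once, because a left-to-right scan recovers the decomposition. A block occupies a clique of $G_{n,k}$, so $\chi_{\boldsymbol y}$ is a product of $t$ elements of $\mathcal T$. Therefore
$$\dim\mathcal T^t\ge\binom{n-kt+t}{t}\Big(\frac K2\Big)^t\ge\Big(\frac{(n-kt+t)K}{2t}\Big)^t. \tag{7}$$

*Choice of $t$.* Together, (6) and (7) give $N_0N_1\ge t(n-kt+t)K/(2e^2)$. Take $t=\lfloor(n+k)/(2k)\rfloor$. Then $t\ge1$, $kt\le n$, $|t-n/(2k)|\le1/2$, and $t^2\ge t\ge(n+k)/(4k)$. It follows that
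$$t(n-kt)+t^2\ge\frac{n^2-k^2}{4k}+\frac{n+k}{4k}=\frac{(n+k)m}{4k}\ge\frac{nm}{4k}.$$
Since $8e^2<60$, this proves (5).

Finally, let $L\ge2$ and $q\ge r$, so that $nr\le wq$. Then
$$N_0N_1\le\lceil L/2\rceil(\lfloor L/2\rfloor+1)(wq)^2\le L^2(wq)^2/2,$$
and (5) yields $nmK/(kL^2)\le30(wq)^2$. The machine has at most $L(wq)^2$ weights, so (7) with $t=1$ yields $mK/2\le\dim\mathcal F_\eta\le L(wq)^2$. Altogether,
$$\Phi^2=\frac{mK}{L}+\frac{nmK}{kL^2}\le32\,(wq)^2 .\qquad\square$$

For $k=L=2$ and $w=n$, Eq. (5) implies $q(q+\sqrt K)\ge K/240$, and hence $q\ge\sqrt K/241$. As a bound in terms of $K$ alone, $\sqrt{2K}$ is therefore optimal up to an absolute constant for every $n$.

Theorems 3 and 4 also determine the effect of depth.

**Corollary 1 (The Optimal Hidden State Space).** *Fix $r$, and let $L\ge2$ and $1\le k\le n$ be integers. Let $q^*$ be the smallest $q$ such that $\mathcal M_{L,n,q}$ is universal for all graphs of tree-width at most $k-1$ on $n$ vertices with $r$ states each. Then $q^*=\Theta(1+\Phi/n)$. In particular, for $n\ge2k$,*
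$$q^*=\begin{cases}\Theta\Big(1+\dfrac1L\sqrt{\dfrac Kk}\Big)&\text{if }L\le n/k,\\[3mm]\Theta\Big(1+\sqrt{\dfrac K{nL}}\Big)&\text{if }L\ge n/k.\end{cases}$$
*The implied constants depend only on $r$, and they are absolute whenever $\Phi\ge7nr^2$.*

*Proof.* Each such graph has a chordal completion whose largest clique has exactly $k$ vertices. Theorem 3 gives $q^*\le\max\{r^2,\lceil1500\,\Phi/n\rceil\}$. Theorem 4 and monotonicity in $q$ give $\max\{q^*,r\}\ge\Phi/(6n)$. For $n\ge2k$ we have $n/2\le m\le n$, which yields the two cases. □

The same theorems apply to ordinary binary DBMs, where $r=q=2$. Among widths $w\ge2n$, the smallest one that works for all graphs of tree-width at most $k-1$ is $\Theta(n+\Phi)$. The special case $k=n$, $L=2$ has the order $2^{n/2}$ known from [1].

We next compare the number of weights, $W=nrwq+(L-1)(wq)^2$, with the dimension of the target space. Here $W$ counts all weights of the fully connected layers.

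**Corollary 2 (The Benefit of Depth).** *Let $L\ge2$, $D=\dim\mathcal T_{G_{n,k}}$ and $\Phi\ge nr^2$. Among all DBMs of depth $L$ with $w\ge n$ and $q\ge r$ that are universal for $G_{n,k}$, the smallest number of weights is*
$$\Theta\Big(D\,\Big(1+\frac n{kL}\Big)\Big),$$
*with absolute constants.*

*Proof.* For these machines, $L(wq)^2/2\le W\le L(wq)^2$. Theorem 4 gives $W\ge L\Phi^2/72$. Theorem 3 with $w=n$ and $q=\lceil1500\,\Phi/n\rceil$ gives $W=O(L\Phi^2)$. Finally, $L\Phi^2=mK(1+n/(kL))$, and $mK/2\le D\le mK$ by (7) and (2). □

Piatkowski [7, Conjecture 1] suggested that layers beyond the second are needed only when the learning algorithm fails to find a shallow solution. Corollary 2 shows that, under a budget on the number of weights, they can be needed for any learning algorithm.

## 4 Examples

We illustrate the bounds in three settings. All numbers are evaluations of the theorems above.

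**Small cliques.** Suppose that the variables are discretized to ten states, as in the experiments of [7], and that the largest clique has four vertices. Theorem 1 asks for $10{,}000$ states per hidden unit. By Theorem 2, $141$ states are enough.

**Large cliques.** Consider the band graph with $n=784$ binary variables and $k=30$, and let $w=n$.

| Hidden layers | Bound on $q$ | Source |
|---|---|---|
| 1 | at least $287{,}229$ necessary | Eq. (5) |
| 2 | $1{,}073{,}741{,}824$ sufficient | Theorem 1 [7] |
| 2 | $46{,}340$ sufficient | Theorem 2 |
| 2 | at least $757$ necessary | Eq. (5) |

In general, for $L=1$ and $w=n\ge2k$, Eq. (5) gives $q\ge K/(120kr)$. The square-root bound thus requires the second hidden layer.

**Polynomial-size targets.** Let $r=2$ and $k=\lceil3\log_2n\rceil$ with $n$ large, so that $D=\Theta(n^4)$. By Corollary 2, a machine of any fixed depth $L\ge2$ and width at least $n$ needs $\Theta(n^5/\log n)$ weights. At depth $\lceil n/k\rceil$, the number drops to $\Theta(n^4)$.

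## 5 Conclusion

The square root of the largest clique table governs the hidden state space that a DBM needs for a structured target. Up to depth $n/k$, doubling the depth halves the order of the required state space. Beyond that depth, it divides it by $\sqrt2$, and the number of weights matches the dimension of the target model up to a constant, until the hidden units become as small as the visible ones.

We have not optimized the constants. The lower bound holds in the worst case over graphs and concerns approximation to arbitrary accuracy, so particular graphs or a fixed error may admit smaller machines. Unlike the Deep Boltzmann Trees of [7], our layouts contain loops, and we make no claim about the cost of training them. Determining the threshold for each individual chordal graph remains open.

## References

1. Anthony, M., Boros, E., Crama, Y., Gruber, A.: Quadratic reformulations of nonlinear binary optimization problems. Mathematical Programming **162**, 115–144 (2017)
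2. Boros, E., Gruber, A.: On quadratization of pseudo-Boolean functions. arXiv:1404.6538 (2014)
3. Cueto, M.A., Morton, J., Sturmfels, B.: Geometry of the restricted Boltzmann machine. In: Algebraic Methods in Statistics and Probability II, Contemporary Mathematics, vol. 516, pp. 135–153. AMS (2010)
4. Montúfar, G.: Deep narrow Boltzmann machines are universal approximators. In: International Conference on Learning Representations (ICLR) (2015)
5. Montúfar, G., Morton, J.: Discrete restricted Boltzmann machines. Journal of Machine Learning Research **16**, 653–672 (2015)
6. Montúfar, G., Rauh, J.: Hierarchical models as marginals of hierarchical models. International Journal of Approximate Reasoning **88**, 531–546 (2017)
7. Piatkowski, N.: Hyper-parameter-free generative modelling with deep Boltzmann trees. In: Machine Learning and Knowledge Discovery in Databases (ECML PKDD) (2019)
8. Raz, R.: Elusive functions and lower bounds for arithmetic circuits. Theory of Computing **6**(7), 135–177 (2010)
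9. Reinhart, T., De les Coves, G.: Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731 (2026)
10. Salakhutdinov, R., Hinton, G.E.: Deep Boltzmann machines. In: International Conference on Artificial Intelligence and Statistics (AISTATS). pp. 448–455 (2009)
11. Shoup, V., Smolensky, R.: Lower bounds for polynomial evaluation and interpolation problems. Computational Complexity **6**(4), 301–311 (1997)
12. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Foundations and Trends in Machine Learning **1**(1–2), 1–305 (2008)
13. Younes, L.: Synchronous Boltzmann machines can be universal approximators. Applied Mathematics Letters **9**(3), 109–113 (1996)
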